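# Dichotomies for Approximating Nash Equilibria in Multi-Adversarial Team Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Multi-Adversarial Team Markov Game, agents who share a reward but randomise independently face several adversaries whose rewards do not depend on each other's actions. Approximating Nash equilibria over a finite horizon is known to be PPAD-hard in general and tractable under additive transitions. This paper determines exactly which transition kernels are tractable when rewards are unrestricted. In finite horizon, there is a fully polynomial-time approximation scheme if every kernel is the sum of a team term and one term per adversary. Every other kernel, however small, makes the problem PPAD-hard at *constant* precision, with three states and horizon two. For stationary equilibria of discounted games, there is such a scheme if no adversary influences the transitions. Every other kernel gives PPAD-hardness at constant precision with two states. Both lower bounds rest on a team game whose equilibria, under the pressure of a single two-action adversary, trace out an exponentially large domino tiling.

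## 1 INTRODUCTION

Adversarial team games [von Stengel and Koller, 1997] oppose one adversary to a team whose members cannot correlate their actions. Their Nash equilibria (NE) admit a fully polynomial-time approximation scheme (FPTAS) [Anagnostides et al., 2023]. So do those of Multi-Adversarial Team Games (MATGs), in which the team faces many independent adversaries [Maddila et al., 2026a].

A state variable complicates this picture, because the adversaries can then interact through the transitions. Maddila et al. [2026b] proved that finite-horizon Multi-Adversarial Team Markov Games (MATMGs) are PPAD-hard, and gave an FPTAS for additive transitions. They asked whether additivity is necessary, and whether their positive result extends to stationary NE in infinite horizon.

Their reduction stores a whole bimatrix game in the dynamics, so it needs many states and many adversary actions. The non-additive effects found in applications are much smaller. A fish stock may collapse only when two boats both overfish, or an alarm may sound only when a guard and a poacher choose the same one of two sites. Such an effect adds a constant-size term to a tractable stage game, and one might hope to remove it by enumeration. This does work when the team is a single player (Appendix A).

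We therefore study the following question: *for exactly which transition kernels can NE of MATMGs be approximated in polynomial time?*

**Original contributions.** *First*, we answer the question in finite horizon (Theorem 1). Additivity can be dropped inside the team, and nowhere else. A single use of any kernel in which an adversary interacts non-additively with another player is PPAD-hard at constant precision. Hence, unless PPAD is in polynomial time, each family of kernels has either an FPTAS or no polynomial-time approximation scheme at all. *Second*, we construct the *switch game* behind this lower bound (Theorem 2). It is an MATG that becomes inapproximable once one two-action adversary is given an incentive to imitate one team member. *Lastly*, we answer the question for stationary NE of discounted games (Theorem 3). Here only team-controlled kernels are tractable, and additive transitions are already hard with two states and one controller.

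## 2 RELATED WORK

With one adversary, arbitrary transitions are tractable, both in finite horizon [Maddila et al., 2026b] and with discounting [Kalogiannis et al., 2023]. Restrictions on the transitions also yield algorithms for zero-sum polymatrix Markov games [Kalogiannis and Panageas, 2023, Park et al., 2023]. Park et al. characterise the transitions that preserve the polymatrix form of the stage games. That tells us when one algorithmic approach applies, whereas our lower bounds concern all algorithms and hold for each excluded kernel separately.

In normal form, Cai and Daskalakis [2011] proved PPAD-hardness for networks that mix coordination and zero-sum edges. Two-team polymatrix games with independent adversaries are CLS-complete at exponentially small precision [Hollender et al., 2025]. Building on Bernasconi and Castiglioni [2026], both Anagnostides et al. [2026] and Bernasconi et al. [2026] proved that general two-team zero-sum games are PPAD-hard at inverse-polynomial precision. Hardness at constant precision is known for general polymatrix games [Rubinstein, 2018, Deligkas et al., 2024]. In these PPAD-hardness proofs, the part of the game that breaks the MATG structure grows with the instance. A fixed kernel provides only a constant-size part, so a different reduction is needed.

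Stationary equilibria are PPAD-hard in general-sum turn-based games with many states [Daskalakis et al., 2023, Jin et al., 2023]. Turn-based transitions are additive, so these results already speak against a stationary analogue of the additive FPTAS. Farina et al. [2026] study stationary coarse correlated equilibria with a single controller. Theorem 3 covers every kernel, keeps the MATMG reward structure, and needs only two states.

Our construction borrows several ideas. Recording a circuit's evaluation in the vertices of a line, so that each step can be checked locally, follows Rubinstein [2016]. Domino tilings were connected to PPAD by Hollender and Goldberg [2018]. Cancelling adjacent cells in pairs is the basic operation of discrete Morse theory [Forman, 1998], and checking a claim through an opponent is standard in refereed games [Feige and Kilian, 1997]. Appendix A uses the enumeration method of Kannan and Theobald [2010].

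## 3 MULTI-ADVERSARIAL TEAM MARKOV GAMES AND THEIR KERNELS

We use the model of Maddila et al. [2026b].

**Definition 1 (MATMG).** An MATMG has a finite state set $\mathcal S$, an initial state distribution, $n$ team members and $m$ adversaries, each with finitely many actions. Joint actions of the team and of the adversaries are written $\mathbf a$ and $\mathbf b$. Adversary $j$ receives $r_j(s,\mathbf a,b_j)\in[0,1]$, and every team member receives $-\sum_j r_j(s,\mathbf a,b_j)$. The next state is drawn from $\mathbb P(\cdot\mid s,\mathbf a,\mathbf b)$.

An MATG is the one-step case. An adversary with a single action is called *passive*.

**Policies and values.** Players randomise independently. In finite horizon, a policy may depend on the state and the step, and a player's value is its expected total reward over $H$ steps. With a discount factor $\gamma\in(0,1)$, the value is the expected discounted sum of rewards, and we look for *stationary* policies, which depend on the state alone.

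**$\varepsilon$-NE.** A player's *regret* is the most it can gain by changing its own policy. An $\varepsilon$-NE is a profile in which every regret is at most $\varepsilon$.

**Assumption 1 (Polynomial expectations).** Expected rewards and transition probabilities under any product of mixed actions can be computed in polynomial time.

An FPTAS runs in time polynomial in the size of the game, in $1/\varepsilon$, and in $H$ or $1/(1-\gamma)$. In our hard instances, each reward is an explicit sum of polynomially many terms, each involving a bounded number of players. Assumption 1 therefore holds for them.

**Definition 2 (Kernel).** A *kernel* $K$ has finitely many team slots and adversary slots, each with a finite action set, and a finite set $\Omega$ of outcomes. It assigns a rational distribution $K(\cdot\mid\mathbf a,\mathbf b)$ on $\Omega$ to each action profile of the slots.

An MATMG is *built on* a family $\mathcal K$ of kernels if, at every state, its transition is obtained as follows. We choose $K\in\mathcal K$, fill its slots with distinct players of the matching type and action set, and map its outcomes to states. Players outside the slots do not affect that transition.

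**Definition 3 (Separable and team-controlled kernels).** A kernel is *separable* if there are real functions $K_0,K_1,\dots$ such that
$$K(\omega\mid\mathbf a,\mathbf b)=K_0(\omega\mid\mathbf a)+\sum_jK_j(\omega\mid b_j).$$
It is *team-controlled* if it does not depend on $\mathbf b$.

The additive transitions of Maddila et al. [2026b] are convex combinations of single-player kernels, so they are separable. Separability also allows arbitrary interaction within the team.

**Observation 1 (Margins).** In a one-step game, suppose that one action is better in expectation than every other action of a player by at least $g>0$. If the player's regret is at most $\varepsilon$, it plays that action with probability at least $1-\varepsilon/g$.

We call $g$ the *margin* of the action.

## 4 APPROXIMATE NE COMPUTATION IN FINITE HORIZON

**Theorem 1.** *Let $\mathcal K$ be a family of kernels.*

1. *If all kernels in $\mathcal K$ are separable, finite-horizon MATMGs built on $\mathcal K$ admit an FPTAS under Assumption 1.*
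2. *If some $K\in\mathcal K$ is not separable, there is a constant $\varepsilon_K>0$ such that computing an $\varepsilon_K$-NE is PPAD-hard. This holds for games built on $\{K\}$ with three states and $H=2$.*

### 4.1 THE EASY CASE: SEPARABLE KERNELS

The argument of Maddila et al. [2026b] needs only a small change. It relies on the FPTAS for MATGs under Assumption 1 [Maddila et al., 2026a].

*Proof of Theorem 1(1).* Backward induction gives an $\varepsilon$-NE if each stage game is solved to precision $\varepsilon/H$ [Kearns et al., 2000]. Fix a state $s$, a step, and the adversaries' continuation values $V_j$. In the stage game, adversary $j$ receives
$$U_j(\mathbf a,\mathbf b)=r_j(s,\mathbf a,b_j)+\sum_{s'}\mathbb P(s'\mid s,\mathbf a,\mathbf b)V_j(s'),$$
and the team receives $-\sum_jU_j$.

Fix any profile $\mathbf b^0$ and put $\tilde U_j(\mathbf a,b_j)=U_j(\mathbf a,b_j,\mathbf b^0_{-j})$. By separability, $U_j-\tilde U_j$ depends only on $\mathbf b_{-j}$. Replacing every $U_j$ by $\tilde U_j$ thus changes no player's regret. The functions $\tilde U_j/H$ define an MATG that satisfies Assumption 1, and we solve it with the FPTAS. Solving to a slightly finer precision allows the continuation values to be rounded to polynomially many bits. □

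### 4.2 THE HARD CASE: EVERY OTHER KERNEL

We reduce from END-OF-LINE, the defining complete problem of PPAD [Papadimitriou, 1994, Daskalakis et al., 2009]. Its input is a pair of Boolean circuits $\mathrm{succ}$ and $\mathrm{pred}$, mapping bit strings of a given length to strings of the same length, with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. A solution is a string $u$ with $\mathrm{pred}(\mathrm{succ}(u))\neq u$, or a string $u\ne0$ with $\mathrm{succ}(\mathrm{pred}(u))\ne u$.

The main step is the following result, proved in Section 5. Set $\varepsilon_0=10^{-15}$ and $\lambda_0=10^{-7}$.

**Theorem 2 (Switch game).** *From an END-OF-LINE instance, one can construct in polynomial time an MATG $G$ with adversary rewards in $[0,2]$. It has a distinguished adversary, the* driver, *with action $z\in\{0,1\}$, and a distinguished team member, the* indicator, *with action $o\in\{0,1\}$.*

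*Take any profile in which all players except the driver have regret at most $\varepsilon_0$. Then either a solution of the instance can be computed from the profile in polynomial time, or there is a bit $v$ such that*
$$\Pr[o=v]\ge0.9\quad\text{and}\quad\Pr[z=v]<1-\lambda_0.\tag{1}$$

It remains to use the kernel to make the driver imitate the indicator.

**Lemma 1.** *If $K$ is not separable, there are an outcome $\omega$, an adversary slot and a second slot, two actions labelled $0,1$ in each of these slots, and one action in every other slot, with the following property. Let $\phi(v,z)$ be the probability of $\omega$ when the second slot plays $v$, the adversary slot plays $z$, and the other slots play their chosen actions. Then*
$$\Delta:=\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0)>0.$$

*Proof.* Suppose that all such differences vanish, and fix $\mathbf b^0$. For each adversary slot $j$, the quantity $K(\omega\mid\mathbf a,b_j,\mathbf b_{-j})-K(\omega\mid\mathbf a,b_j^0,\mathbf b_{-j})$ is unchanged when any one other slot changes its action. It is therefore a function $K_j(\omega\mid b_j)$. Telescoping gives $K(\omega\mid\mathbf a,\mathbf b)=K(\omega\mid\mathbf a,\mathbf b^0)+\sum_jK_j(\omega\mid b_j)$, so $K$ is separable. Hence some difference is nonzero, and exchanging two labels if necessary makes it positive. □

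We call the actions chosen in Lemma 1 *designated*.

*Proof of Theorem 1(2).* Let $\eta=\Delta/128$ and $\kappa=\eta\varepsilon_0/2$, and note that $\Delta\le2$. The game has states $s_0,s_+,s_-$ and starts in $s_0$. At $s_0$, outcome $\omega$ leads to $s_+$ and all other outcomes lead to $s_-$. The states $s_+$ and $s_-$ are absorbing.

We keep the players of $G$ and put the driver in the adversary slot of Lemma 1. Its undesignated actions count as $z=0$ in the rewards of $G$. New players fill the other slots, and the one in the second slot is the *relay*. We also add one passive adversary for each team slot, and one more, the *accountant*. Rewards at $s_0$ are the sums of the following terms.

- Each adversary of $G$ receives $\eta$ times its reward in $G$.
- Each adversary in a slot receives $1/2$ for playing a designated action. The passive adversary of a team slot receives $1/2$ when that slot plays an undesignated action.
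- If the relay is an adversary, it receives $\kappa$ when its action equals $o$. If it is a team member, the accountant receives $\kappa$ when the relay's action differs from $o$.
- The driver pays $(\phi(0,z)+\phi(1,z))/16$ when it plays the designated action $z$.

At $s_+$ the driver receives $1/8$, and at $s_-$ the accountant receives $1/8$. All other rewards are zero, and all rewards lie in $[0,1]$. Only the first step involves decisions. The team's second reward is always $-1/8$, so the transition affects the incentives of the driver alone.

Consider an $\varepsilon$-NE with $\varepsilon\le\kappa$. Every player of $G$ other than the driver has regret at most $(\varepsilon+\kappa)/\eta\le\varepsilon_0$ in $G$. Suppose that Theorem 2 gives no solution, and let $v$ satisfy (1).

For every slot player, each designated action beats each undesignated one by at least $1/2-1/4-2\eta\ge1/5$. The relay's action $v$ has margin at least $0.8\kappa$. By Observation 1, for $\varepsilon$ small enough in terms of $K$, the following event has probability at least $1-\Delta/16$: the relay plays $v$, and the remaining slots other than the driver's play their designated actions.

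On this event, the driver's payment and second reward together favour action $v$ over $1-v$ by exactly $\Delta/16$. The complementary event changes this advantage by at most $\frac14\cdot\frac{\Delta}{16}$. The reward from $G$ changes it by at most $2\eta=\Delta/64$. So $v$ has margin at least $\Delta/32$, and $\Pr[z=v]\ge1-32\varepsilon/\Delta$. This contradicts (1) once $\varepsilon\le\lambda_0\Delta/32$. All conditions on $\varepsilon$ depend on $K$ alone. □

**Remark 1.** The constant precision does not come from scaling up the team's reward. In these instances, no player can change its own value by more than $1$. The proof also applies unchanged to history-dependent policies.

## 5 THE SWITCH GAME

A two-action coordination game has three equilibria, with mixing probabilities $0$, $\frac12$ and $1$. A team playing $d$ such games thus has one equilibrium for each cell of the grid $\{0,\frac12,1\}^d$. We first pair adjacent cells into dominoes, so that any failure of the pairing solves END-OF-LINE.

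We then add a player who names the domino of the current cell. Under weak pressure from the driver, this name is correct. Under strong pressure, the team is pushed out of the named domino. We show that a profile can lie between these two situations only where the pairing fails.

### 5.1 FROM LINES TO DOMINOES

A *cell* is a point $p\in\{0,\frac12,1\}^d$.

**Definition 4 (Domino list).** A *domino list* is a sequence of rules $k=1,\dots,N$. Rule $k$ consists of a test $T_k$ that depends on at most ten coordinates of a cell, a coordinate $i_k$, and a side $\sigma_k\in\{0,1\}$. The last test is always true.

We write $\mathrm{rule}(p)$ for the first rule whose test holds at $p$. We require that $p_{i_k}\in\{\sigma_k,\frac12\}$ whenever $\mathrm{rule}(p)=k$. The *partner* of $p$ is obtained by exchanging these two values in coordinate $i_k$. A cell is *unmatched* if its partner has a different rule.

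Since $3^d$ is odd, an unmatched cell always exists.

**Lemma 2.** *From an END-OF-LINE instance, one can construct in polynomial time a domino list in which every unmatched cell yields a solution in polynomial time.*

*Proof.* We describe a local computation, attach a clock to it, and then list the rules.

**The computation.** Assume that gates have fan-in at most two. Let $C(u)\in\{0,1\}^L$ consist of $u$ followed by the values, in topological order, of all gates of both circuits on input $u$. Consider four phases acting on a word $w$ of length $2L$, with $u$ arbitrary in each:

1. $(C(u),0)\to(C(u),C(\mathrm{succ}(u)))$;
2. $(C(\mathrm{pred}(u)),C(u))\to(0,C(u))$;
3. $(0,C(u))\to(C(u),C(u))$;
4. $(C(u),C(u))\to(C(u),0)$.

Each phase has $L$ steps and treats one position per step. Phases 1 and 3 write from left to right, and phases 2 and 4 erase from right to left. Index the steps by $t$ modulo $4L$, and let $j_t$ be the position treated at step $t$. Let $\mathrm{In}_t$ and $\mathrm{Out}_t$ be the sets of words that occur just before and just after step $t$, as $u$ varies. Then
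$$\mathrm{In}_t=\{w:\Phi_t(w),\ w_{j_t}=f_t(w)\},\qquad \mathrm{Out}_t=\{w:\Phi_t(w),\ w_{j_t}=g_t(w)\}.$$
Here $\Phi_t$ says that the unchanged half is a word $C(u)$, and that the other half is correct to the left of $j_t$ and zero to its right. Each correct bit is either copied from the unchanged half or is a gate applied to earlier bits. So $\Phi_t$ is a conjunction of constraints on at most three positions each. One of $f_t,g_t$ is zero, and the other depends on at most two positions. None of $\Phi_t,f_t,g_t$ depends on $w_{j_t}$.

Let $t^*$ be the first step of phase 2. For $t\ne t^*$ we have $\mathrm{Out}_{t-1}=\mathrm{In}_t$. A word in $\mathrm{Out}_{t^*-1}\setminus\mathrm{In}_{t^*}$ gives a $u$ with $\mathrm{pred}(\mathrm{succ}(u))\ne u$. A word in $\mathrm{In}_{t^*}\setminus\mathrm{Out}_{t^*-1}$ gives a $u$ with $\mathrm{succ}(\mathrm{pred}(u))\ne u$. The latter set contains $w^*=(C(0),C(0))$. Every other word in either set yields a solution.

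**The clock.** Start from $0^{2L}$. Raise the entries one at a time, from left to right, through $\frac12$ to $1$, and then lower them in the same order. This defines words $c(\tau)$ for $\tau\in\frac12\mathbb Z$ modulo $4L$, which are Boolean at integer times. They are exactly the monotone words with at most one entry $\frac12$, so they are characterised by constraints on at most three entries. Each is distinguished from all the others by two of its entries.

Cells have the form $p=(p_0,c,w)$, so $d=4L+1$. We say that $(c,w)$ is *on the track* in either of two cases:

- $c=c(t)$, the positions of $w$ other than $j_t$ are Boolean and satisfy $\Phi_t$, and $w_{j_t}$ lies weakly between $f_t(w)$ and $g_t(w)$;
- $c=c(t+\frac12)$ and $w\in\mathrm{Out}_t\cap\mathrm{In}_{t+1}$.

Being off the track is equivalent to containing one of polynomially many *forbidden patterns*, each on at most five coordinates.

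**The rules.** Put $p^*=(1,c(t^*),w^*)$. The list consists of five groups, in the following order. A test of the time inspects only the distinguishing clock entries.

1. For each coordinate $i\ne0$, test that $p_0=1$ and $p_i\ne p_i^*$. Use coordinate $i$ and side $1-p_i^*$.
2. For each forbidden pattern, test that $p_0\ne1$ and that the pattern occurs. Use coordinate $0$ and side $0$.
3. For each step $t$, include the following rules, all of which also test that $p_0=0$.
   - (a) For $\sigma\in\{0,1\}$, test that the time is $t$, that $f_t(w)=\sigma\ne g_t(w)$, and that $w_{j_t}\in\{\sigma,\frac12\}$. Use position $j_t$ and side $\sigma$.
   - (b) Test that the time is $t$ or $t+\frac12$, and that $w_{j_t}=g_t(w)$. Use the clock entry in which these two times differ, with its value in $c(t)$ as the side.
4. Repeat group 3 with $p_0=\frac12$, with $f_t$ and $g_t$ exchanged, and with $t-\frac12$ in place of $t+\frac12$. For $t=t^*$, replace rule (b) by one copy for each position $j$, which also tests that $w_j\ne w_j^*$.
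5. The last rule has a test that is always true, coordinate $0$ and side $1$.

Every test involves at most ten coordinates. A cell whose rule is in group 1 or 2 has a partner with the same rule. The other cells are $p^*$ and the cells on the track with $p_0\ne1$.

Before the copies are introduced, each cell of the latter kind satisfies exactly one test of groups 3 and 4. Introducing the copies excludes only $(\frac12,c(t^*),w^*)$, because $(c(t^*-\frac12),w^*)$ is off the track. The last rule is therefore used by exactly this cell and $p^*$, which are partners. In particular, the requirement of Definition 4 holds.

Under a rule (a), the partner stays on the track and has the same rule. Under a rule (b), the word $w$ does not change, so the partner has the same rule whenever it is on the track. This can fail only when we start from an integer time $t$. In group 3, failure means that $w\in\mathrm{Out}_t\setminus\mathrm{In}_{t+1}$. In group 4, it means that $w\in\mathrm{In}_t\setminus\mathrm{Out}_{t-1}$, so $t=t^*$ and $w\ne w^*$. Both cases yield a solution. □

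### 5.2 CONSTRUCTION OF THE GAME

Fix the list of Lemma 2. We name team members after their actions.

- For each coordinate $i$ there are four binary members: a *holder* $a_i$, its *twin* $a_i'$, and two *readers* $\ell_i,h_i$. The readers produce a random cell $\hat p$, with $\hat p_i=(\ell_i+h_i)/2$.
- A *pointer* $q$ and its *twin* $q'$ each choose a rule.
- The indicator chooses a bit $o$.

The adversaries are the driver, a *challenger* who chooses a rule $k$, and one passive adversary for each coordinate. Define
$$W(q,k,p)=\mathbf 1\big[\,T_q(p)\text{ is false, or }(k<q\text{ and }T_k(p)\text{ is true})\,\big].$$
For fixed $q$ and $k$, this depends on at most twenty coordinates of $p$. If $e=\mathrm{rule}(p)$, then
$$W(e,k,p)=0\ \text{ for all }k,\qquad W(q,e,p)=1\ \text{ for all }q\ne e.\tag{2}$$

Write $W=W(q,k,\hat p)$, and define the *defect* $D=\mathbf 1[q\ne q']+W$. Let $\delta=5\cdot10^{-4}$, $\zeta=10^{-11}$ and $\lambda_1=1$, and recall that $\lambda_0=10^{-7}$. The adversaries' rewards are
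$$\begin{aligned}
R_i&=\tfrac1{10}\mathbf 1[a_i\ne a_i']+\tfrac1{100}\big(1+\ell_i(\tfrac14-a_i)+h_i(\tfrac34-a_i)\big),\\
R_{\rm challenger}&=\delta W+\tfrac\zeta4\big(1+o\,(D-0.006)\big),\\
R_{\rm driver}&=\lambda_z\big(\mathbf 1[q\ne q']+\tfrac12\mathbf 1[a_{i_q}=\sigma_q]\big).
\end{aligned}$$
They lie in $[0,2]$, and none depends on another adversary's action. The team minimises their sum. This defines $G$.

### 5.3 PROOF OF THEOREM 2

Fix a profile in which all players except the driver have regret at most $\varepsilon_0$. Bars denote expectations. The term with coefficient $\zeta/4$ ranges over an interval of length $\zeta/2$, so deleting it leaves these regrets at most $\zeta$. We work without this term until the last step.

Let $\lambda=\lambda_0+(1-\lambda_0)\bar z$. The *pressure* on the value $v\in\{0,1\}$ of holder $i$ is
$$\pi_i(v)=\tfrac\lambda2\Pr[i_q=i,\ \sigma_q=v].$$
It is the cost that the driver's reward attaches to playing $a_i=v$.

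**Lemma 3 (Holders and readers).**

1. *If $\pi_i(v)\le0.02$ and $\Pr[a_i=v]\ge0.6$, then $\Pr[a_i=v]\ge0.9$.*
2. *Let $\theta$ be a reader's threshold, namely $\frac14$ for $\ell_i$ and $\frac34$ for $h_i$. If $|\bar a_i-\theta|\ge0.15$, the reader plays $\mathbf 1[\bar a_i>\theta]$ with probability at least $1-1000\zeta$.*
3. *If both pressures on holder $i$ are at most $0.02$, then $\bar a_i$ is within $0.1$ of some $p_i\in\{0,\frac12,1\}$, and $\Pr[\hat p_i\ne p_i]\le2000\zeta$.*

*Proof.* For (1), the twin's action $v$ has margin at least $0.02$, so the twin plays it with probability at least $0.9$. The holder's action $v$ then has margin at least $0.08-0.02-0.02$, where the two losses come from the readers and the pressure. Observation 1 concludes.

For (2), the margin is at least $0.15/100-\delta=0.001$.

For (3), part (1) places $\bar a_i$ in $[0,0.1]\cup(0.4,0.6)\cup[0.9,1]$. Part (2) then applies to both readers. □

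In case (3), we say that coordinate $i$ is *settled at* $p_i$. Among any twenty settled coordinates, some coordinate is misread with probability at most
$$\nu:=40000\,\zeta=4\cdot10^{-7}.$$
The readers are independent of $q$ and $k$, so this bound also holds conditionally on those two actions.

**Lemma 4 (Weak pressure).** *If $\bar z\le\lambda_0$, then $\bar D\le0.002$.*

*Proof.* Here $\lambda\le2\lambda_0$, so all coordinates are settled, at a cell $p$. Let $e=\mathrm{rule}(p)$.

The terms involving the pointer currently cost at least $\delta\bar W$. By (2), they would cost at most $\delta\nu+3\lambda_0$ if the pointer played $e$. Hence
$$\bar W\le\nu+(3\lambda_0+\zeta)/\delta<7\cdot10^{-4}.$$
By (2) again, the challenger could make the expectation of $W$ at least $\Pr[q\ne e]-\nu$ by playing $e$. So $\Pr[q\ne e]\le\bar W+\nu+\zeta/\delta<8\cdot10^{-4}$.

Finally, the pointer's twin could play $e$. This gives $\Pr[q\ne q']\le\Pr[q\ne e]+\zeta/\lambda_0<9\cdot10^{-4}$. Adding the bound on $\bar W$ proves the claim. □

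**Lemma 5 (Gap in the defect).** *Suppose that $\bar D\le0.01$. Then $\bar z<\frac12$. Moreover, either $\bar D\le0.002$, or an unmatched cell can be computed from the profile in polynomial time.*

*Proof.* Since $\Pr[q=q']\ge0.99$, each of $q$ and $q'$ takes some value with probability at least $0.99$. These two values must coincide. Call this rule $e$, and put $i=i_e$ and $\sigma=\sigma_e$.

All pressures except $\pi_i(\sigma)$ are at most $0.005$. Thus every coordinate $j\ne i$ is settled at some $p_j$. For $x\in\{0,\frac12,1\}$, let $p^x$ be the cell with these coordinates and with $i$-th coordinate $x$. The three cells can be computed by rounding the profile.

*Step 1: if $\Pr[\hat p_i=x]\ge\frac13$, then $\mathrm{rule}(p^x)=e$.* Otherwise the challenger could play $\mathrm{rule}(p^x)$. By (2), this would make the expectation of $W$ at least $0.99/3-\nu>0.3$. As $\bar W\le0.01$, the challenger would gain more than $0.29\,\delta>\zeta$.

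*Step 2: $\Pr[a_i=1-\sigma]<0.6$.* Otherwise Lemma 3(1) raises this probability to at least $0.9$. Lemma 3(2) then gives $\Pr[\hat p_i=1-\sigma]\ge\frac13$. By Step 1, $\mathrm{rule}(p^{1-\sigma})=e$, which Definition 4 forbids.

*Step 3: $\bar z<\frac12$.* Otherwise $\lambda\ge\frac12$, and the holder's action $1-\sigma$ has margin at least
$$\tfrac14(0.99-0.01)-0.1-0.02>0.1.$$
By Observation 1, this contradicts Step 2.

*Step 4: the alternative.* Some value $x$ of $\hat p_i$ has probability at least $\frac13$. By Step 1, $\mathrm{rule}(p^x)=e$, so $x\in\{\sigma,\frac12\}$. If $p^x$ is unmatched, we are done. Otherwise both $p^\sigma$ and $p^{1/2}$ have rule $e$.

By Step 2, Lemma 3(2) applies to the reader whose threshold is nearer to $1-\sigma$. It gives $\Pr[\hat p_i=1-\sigma]\le1000\zeta$. For each $k$, the coordinates inspected by $T_e$ and $T_k$ therefore agree with $p^\sigma$ or with $p^{1/2}$, except with probability $\nu$. By (2), $\mathbb E[W\mid q=e]\le\nu$.

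The pointer's action $e$ thus costs at most $\delta\nu+\lambda(0.01+0.5)$, and every other action costs at least $0.99\lambda$. The margin is at least $0.48\lambda_0-\delta\nu\ge\lambda_0/3$, so $\Pr[q\ne e]\le3\cdot10^{-4}$. The twin's action $e$ has margin at least $0.98\lambda_0$, so $\Pr[q'\ne e]\le2\cdot10^{-4}$. Consequently,
$$\bar D\le2\Pr[q\ne e]+\Pr[q'\ne e]+\nu<0.002.\qquad\square$$

*Proof of Theorem 2.* If $0.002<\bar D\le0.01$, Lemmas 5 and 2 give a solution. Otherwise, restore the deleted term. The indicator's better action has margin at least $0.004\,\zeta/4=10\,\varepsilon_0$, so it is played with probability at least $0.9$.

If $\bar D\le0.002$, this action is $1$, and $\bar z<\frac12$ by Lemma 5. If $\bar D>0.01$, it is $0$, and $\bar z>\lambda_0$ by Lemma 4. In both cases (1) holds. □

## 6 APPROXIMATE STATIONARY NE IN DISCOUNTED MATMGS

**Theorem 3.** *Let $\mathcal K$ be a family of kernels.*

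1. *If all kernels in $\mathcal K$ are team-controlled, stationary NE of discounted MATMGs built on $\mathcal K$ admit an FPTAS under Assumption 1.*
2. *If some $K\in\mathcal K$ is not team-controlled, then for every rational $\gamma\in(0,1)$ there is a constant $\varepsilon_{K,\gamma}>0$ such that computing a stationary $\varepsilon_{K,\gamma}$-NE is PPAD-hard. This holds for games built on $\{K\}$ with two states.*

### 6.1 THE EASY CASE: TEAM-CONTROLLED KERNELS

As in the single-adversary case [Kalogiannis et al., 2023], we run gradient descent on the team's cost against responding adversaries. Here the responses can be smoothed state by state.

*Proof of Theorem 3(1).* Let $\tau=\varepsilon(1-\gamma)^2/(2m)$. For a stationary team profile $\mathbf x$, define
$$c_s(\mathbf x^s)=\sum_j\max_{\mathbf y_j}\Big(r_j(s,\mathbf x^s,\mathbf y_j)-\tfrac\tau2\|\mathbf y_j\|_2^2\Big),$$
where $\mathbf y_j$ ranges over mixed actions. The maximiser $\mathbf y_j^s$ is the projection of $r_j(s,\mathbf x^s,\cdot)/\tau$ onto the simplex. Hence $c_s$ has gradient $\sum_j\nabla_{\mathbf x^s}r_j(s,\mathbf x^s,\mathbf y^s_j)$, which is Lipschitz with a polynomial constant.

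Let $J=(I-\gamma\mathbb P_{\mathbf x})^{-1}c$ and $F(\mathbf x)=\sum_sJ_s$. Differentiating $J=c+\gamma\mathbb P_{\mathbf x}J$ gives
$$\nabla_{\mathbf x^s}F=d_s\,\nabla_{\mathbf x^s}\Big(c_s(\mathbf x^s)+\gamma\sum_{s'}\mathbb P(s'\mid s,\mathbf x^s)J_{s'}\Big),$$
where $J$ is held fixed on the right, and $d_s\ge1$ is the $s$-th column sum of $(I-\gamma\mathbb P_{\mathbf x})^{-1}$. This gradient is computable by Assumption 1. The range and smoothness constant of $F$ are polynomially bounded. Projected gradient descent therefore finds, in polynomial time, a profile with $\langle\nabla F(\mathbf x),\mathbf x-\mathbf x'\rangle\le\tau$ for all profiles $\mathbf x'$. We output $\mathbf x$ together with the maximisers $\mathbf y$.

At every state, a team member's one-step regret with continuation costs $J$ is at most $\tau$. The true costs of $(\mathbf x,\mathbf y)$ exceed $J$ by between $0$ and $m\tau/(2(1-\gamma))$. With the true costs, the one-step regret is thus at most $2m\tau/(1-\gamma)$. Summing over time bounds the member's regret by $\varepsilon$. An adversary influences neither the states nor the stationary policies of the others, so its regret is at most $\tau/(2(1-\gamma))\le\varepsilon$. □

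### 6.2 THE HARD CASE: ANY INFLUENCE OF AN ADVERSARY

*Proof of Theorem 3(2).* Since $K$ is not team-controlled, we can designate two actions $0,1$ in an adversary slot, and one action in every other slot, so that changing $0$ to $1$ raises the probability of some outcome $\omega$ by $\Delta>0$.

**The game.** Play starts in $s_0$. It stays there on outcome $\omega$, and otherwise moves to an absorbing state with zero rewards. The driver of $G$ fills the chosen slot, with undesignated actions counting as $z=0$. New players fill the other slots, and we add a passive accountant. Put $\mu=(1-\gamma)/4$ and $\eta=\gamma\mu\Delta/40$. Rewards at $s_0$ are the sums of the following terms.

- Each adversary of $G$ receives $\eta$ times its reward in $G$.
- The driver receives $\mu(o-\frac12)$, and the accountant receives the opposite amount.
- Each adversary in a slot pays $\frac12$ for an undesignated action.
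- For each team slot $j=1,\dots,n_K$, there are $M_j$ passive adversaries, each receiving $1$ when that slot plays an undesignated action.

Let $B$ be a polynomial bound on the absolute total of the first three items. In decreasing order of $j$, set
$$M_j=\Big\lceil 2\big(B+n_K+\textstyle\sum_{j'>j}M_{j'}\big)/(1-\gamma)\Big\rceil.$$
These numbers are polynomial because $K$ and $\gamma$ are fixed. Adding a constant to each adversary's rewards at both states puts them in $[0,1]$ and changes no regret. We use the unshifted rewards.

**Deviations.** Take a stationary $\varepsilon$-NE, with $\varepsilon$ small in terms of $K$ and $\gamma$. If a player has expected reward $R$ at $s_0$, and the probability of staying is $\phi$, its value is $V=R/(1-\gamma\phi)$. Let primes denote the same quantities after a stationary deviation. Then
$$R'-R+\gamma(\phi'-\phi)V=(1-\gamma\phi')(V'-V)\le\varepsilon,\tag{3}$$
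$$R'-R+\gamma(\phi'-\phi)V'=(1-\gamma\phi)(V'-V)\le\varepsilon.\tag{4}$$

**Undesignated actions are rare.** Let $\xi_j$ be the probability that team slot $j$ plays an undesignated action. We show by induction on $j$ that $M_j\xi_j\le2\varepsilon\le1$. Switching to the designated action gives $R'-R=M_j\xi_j$ and $|\phi'-\phi|\le\xi_j$. By the induction hypothesis and the choice of $M_j$, we have $|V'|\le M_j/2$. The claim follows from (4).

Next, let an adversary in a slot move its undesignated mass $\xi$ to a designated action, namely $0$ in the driver's case. Then $R'-R=\xi/2$ and $|V'|\le(2\eta+\mu/2)/(1-\gamma)\le1/4$. So (4) gives $\xi\le4\varepsilon$. For small $\varepsilon$, the probability of staying is therefore larger under the driver's action $1$ than under its action $0$ by at least $\Delta/2$.

**The driver imitates the indicator.** The players of $G$ other than the driver do not affect $\phi$, and the transfer $\mu(o-\frac12)$ cancels in the team's reward. By (3), their regrets in $G$ are at most $\varepsilon/\eta\le\varepsilon_0$. Suppose that Theorem 2 gives no solution, and let $v$ satisfy (1).

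If $v=1$, the driver has $V\ge R\ge0.4\mu-2\varepsilon\ge0.3\mu$. If $v=0$, it has $V\le R\le2\eta-0.4\mu\le-0.3\mu$. Let $y$ be the driver's probability of the designated action $1-v$, and move this mass to $v$. In both cases (3) gives
$$\varepsilon\ge y\,(0.15\,\gamma\mu\Delta-2\eta)=0.1\,\gamma\mu\Delta\,y.$$
Hence $\Pr[z=v]\ge1-4\varepsilon-10\varepsilon/(\gamma\mu\Delta)$, which contradicts (1) for small $\varepsilon$. □

Few adversaries are needed if we only wish to exclude an FPTAS.

**Corollary 1.** *At inverse-polynomial precision, the lower bounds of Theorems 1 and 3 hold with just one adversary outside the slots of $K$. In particular, stationary NE are PPAD-hard with two adversaries, two states, and additive transitions controlled by one two-action adversary.*

*Proof.* Add the rewards of all passive adversaries outside the slots to the challenger's reward, and remove those adversaries. The challenger's action affects neither the added terms nor the transitions, so no regret changes. Then divide all rewards by a common polynomial factor. A kernel with a single slot is additive. □

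## 7 CONCLUDING REMARKS

We have classified all transition kernels of MATMGs, for both solution concepts.

| Kernel | Finite-horizon NE | Discounted stationary NE |
|---|---|---|
| Team-controlled | FPTAS | FPTAS |
| Separable, not team-controlled | FPTAS | PPAD-hard at constant $\varepsilon$ |
| Not separable | PPAD-hard at constant $\varepsilon$ | PPAD-hard at constant $\varepsilon$ |

This settles the two complexity questions of Maddila et al. [2026b] for classes of games defined by their kernels. Further tractable classes will have to restrict something else, such as the rewards or the size of the team. Our hard instances use large teams, and we leave open the classification for a fixed team size $n\ge2$. We have also made no attempt to optimise the constants, so the precision attainable in polynomial time for a given kernel remains to be determined.

## A TEAMS WITH A SINGLE MEMBER

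The lower bound of Theorem 1 depends on the team's inability to coordinate.

**Proposition 1.** *For every fixed finite family $\mathcal K$, finite-horizon MATMGs built on $\mathcal K$ with $n=1$ admit an FPTAS.*

*Proof.* It suffices to solve each stage game to precision $\varepsilon/H$. The mixed actions of the slot players have a bounded number of coordinates. Enumerate them on a grid of mesh $\tau$, which gives $\tau^{-O(1)}$ guesses.

For each guess, modify every player's continuation payoff by fixing the *other* slot players at their guessed strategies. This payoff becomes linear in the player's own strategy. The immediate rewards sum to zero, so the sum of all modified payoffs is linear in the profile. Since $n=1$, each best-response payoff is a maximum of linear functions of the profile. The sum of the modified regrets can therefore be minimised by a linear program, subject to the slot strategies lying within $\tau$ of the guess.

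On this feasible set, true and modified regrets differ by $O(mH\tau)$ for slot players, and they coincide for the other players. For a guess within $\tau$ of an exact NE, the optimum is thus $O(mH\tau)$. The best solution over all guesses is consequently an $O(mH\tau)$-NE of the stage game. It remains to take $\tau$ to be a small constant multiple of $\varepsilon/(mH^2)$. □
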